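# When Can a Graph Diffusion Model Drop Its Timestep? A Dichotomy for Unconditional Edge-Flip Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser that can read the noise level off a corrupted graph seems to have no use for a timestep input. We determine when this reasoning extends from denoising to generation, for the standard clean-graph-prediction sampler under Bernoulli edge flips. Suppose that the training density of the signal level is smooth, finite and positive, including at pure noise, and that the sampler starts from noise at a random late time. Then, for **every** graph distribution whose noise level can be reliably estimated, the timestep-free sampler converges in total variation to the data, up to an arbitrarily small residual noise. No Lipschitz or low-dimensionality assumption is needed. If the training density has any nonzero power-law exponent at pure noise, or if the sampler starts in the usual way, the conclusion fails. It already fails for a mixture of two Erdős–Rényi laws, with a Bayes-optimal denoiser and a noise level that is estimable at the parametric rate. Under the cosine schedule, a class holding 1% of the data can receive 99% of the samples. The positive result covers identifiable graphon mixtures. For any distribution on sparse graphs with a prescribed number of edges, it gives outputs within polylogarithmically many edge edits of an exact sample.

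## 1 Introduction

Graph diffusion models (GDMs) such as DiGress [4] give their denoiser both a noisy graph and a timestep. Following work on images [2], Li and Shen [1] proposed to remove the timestep. Their argument has three links: a graph with $M$ potential edges reveals its flip rate with variance $O(1/M)$, so the denoising target barely changes, so the generated graph barely changes.

The last link is the one that matters for generation. In [1] it rests on an assumed Lipschitz constant $L$, and the resulting factor $(L^T-1)/(L-1)$ is exponential in the number of steps $T$ for fixed $L>1$. The first link is proved using the number of flipped edges, which the denoiser does not observe. The following question therefore remains: ***if a noisy graph reveals its noise level, does the sampler still generate the right distribution without the timestep?***

We answer it, keeping the usual loss and the usual reverse update. The answer depends on how noise levels are drawn in training and on how the sampler is started. Among power-law training densities and the two starts defined below, we identify exactly the designs for which it is always yes. The standard design is not one of them. The proof consists of three results: **Flux Balance**, an **Unconditional Sampling Bound**, and **Class Capture**.

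## 2 Related Work

**Timestep Conditioning in Discrete Diffusion.** We study the reverse update of D3PM and DiGress [3, 4] in continuous time [5]. For masking noise the optimal denoiser does not depend on time [7]. For edge flips it does, so removing the timestep changes the sampler.

**Blind Denoising.** For Gaussian noise, Kadkhodaie et al. [8] prove a sampling guarantee under low intrinsic dimension $k$, with an error term of order $k^3/d$. Shen [9] studies minimax estimation of the noise level. Chávez [10] shows that an identifiable timestep makes the normalized risk gap vanish, and lists the relation to sample quality as open. Sahraee-Ardakan et al. [11] compare parameterizations by their stability near the data. Our guarantee needs only an estimator of the noise level. The failures we find arise at the opposite end of the process, near pure noise.

**Autonomous Transport and Late Starts.** Christensen et al. [12] obtain time-homogeneous generators by reversing a process from a random time. Beckmann Transport Models [13] show that a time-averaged flow satisfies a divergence equation and transports noise to data on a lower-dimensional manifold. Our flux identity is a jump-process relative of that equation and uses the Markovian projection idea [18]. Our sampler retains its schedule, so we must also prove that its actual noise level follows a predictable path. That proof splits the generator into forward and backward parts, in the spirit of Lyons and Zheng [16]. The early choice of a class by a diffusion model is studied in [14, 15], and [14] uses a late start to speed up conditioned samplers.

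## 3 Problem Setting and Preliminaries

**Graphs.** A graph on $n$ vertices is a vector $x\in\Omega=\{-1,1\}^M$, where $M=\binom n2$ and $+1$ marks an edge. The data law $\mu$ is any distribution on $\Omega$. For two laws on $\Omega$, $d_{\rm edit}$ is the least expected fraction of differing coordinates over all couplings.

**Forward Process.** At signal level $r\in[0,1]$, each coordinate is flipped independently with probability $(1-r)/2$:

$$k_r^x(y)=\prod_e\frac{1+rx_ey_e}{2},\qquad P_r=\sum_x\mu(x)k_r^x .$$

Thus $P_1=\mu$ and $P_0$ is uniform. We write $\mathbb E_r$ for expectation under $P_r$.

**Training Objective.** Draw $R$ from a density $\pi$ on $[0,1]$, independently draw $X\sim\mu$, and then draw $Y\sim k_R^X$. The law of $Y$ is $F=\int\pi(r)P_r\,dr$. Without a timestep input, the summed per-edge cross-entropy is minimized by the predictor with mean

$$D(y)=\mathbb E[X\mid Y=y].$$

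We consider densities $\pi(r)=r^{a-1}\kappa(r)$ with $a>0$ and $0<\kappa(0)<\infty$. The schedule $r=1-t$, with $t$ uniform, has $a=1$. The cosine schedule [6], used by DiGress, has $a=1/2$. We call $\pi$ **flat** if it is positive and continuously differentiable on $[0,1]$.

**Reverse Denoising Process.** Write the nominal signal level as $\tanh\theta$. By Bayes' rule, given the clean value $x_e$, a reverse step of length $d\theta$ flips $y_e$ with probability $e^{-2\theta x_ey_e}d\theta/\sinh2\theta$. The standard sampler averages this over the predicted $x_e$. The timestep-free sampler is therefore the Markov chain that flips coordinate $e$ at rate

$$\lambda_e(\theta,y)=\coth2\theta-y_eD_e(y).\tag{1}$$

It starts from $P_0$ at time $\theta_0>0$ and stops at $\theta_1=\frac12\log(1/\delta)$. Its output law is $Q_\delta$. Fix any constants $1<c_1<c_2$ and assume $\delta\le1/(4c_2)$. We compare two starts.

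- **Standard start:** $\theta_0=o(M^{-1/2})$, so that the nominal noisy law is asymptotically $P_0$.
- **Late start:** $\cosh2\theta_0$ is uniform on $[c_1,c_2]$. The initial graph is still pure noise.

Let $\mu_\delta$ be the law of $X\sim\mu$ after independent flips with common probability $\delta(\zeta-\delta)/(1-\delta^2)$, where $\zeta$ is uniform on $[c_1,c_2]$. This probability is at most $c_2\delta$, so $d_{\rm edit}(\mu_\delta,\mu)\le c_2\delta$.

**The Central Question.** A sequence of laws $\mu^{(n)}$ is **inferable** if there are estimators $\hat r:\Omega\to[0,1]$ such that, for each fixed $\varepsilon>0$,

$$\int_0^1P_r\big(|\hat r-r|>\varepsilon\big)\,dr=o\big((M\log M)^{-1/2}\big).\tag{2}$$

By Chebyshev's inequality, mean squared error $O(1/M)$, the premise of [1], is more than enough. The estimator only has to exist, since the sampler never uses it.

A design, meaning a training density and a start, is **sound** if every inferable sequence satisfies

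$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ d_{\rm edit}(Q_\delta,\mu^{(n)})=0.$$

## 4 Key Theoretical Results

**Theorem 4.1 (Dichotomy).** *Let $\pi(r)=r^{a-1}\kappa(r)$, with $a>0$ and $\kappa\in C^1[0,1]$ positive, and let the start be standard or late. The design is sound if and only if $a=1$ and the start is late. In that case, for every inferable sequence and every fixed $\delta$,*

$$\mathrm{TV}\big(Q_\delta,\mu_\delta^{(n)}\big)\to0 .$$

**Roadmap.** Flux Balance bounds the sampler's law pointwise by a multiple of the training law. The Unconditional Sampling Bound shows that this bound is nearly an equality on the graphs the sampler reaches. Class Capture supplies the counterexamples. Appendices C and D assemble the two directions of Theorem 4.1.

### 4.1 Flux Balance

Let $\mathcal A$ be the generator of (1) and $\mathcal A^*$ its adjoint, acting on mass functions. Put

$$S=\sinh2\theta,\qquad\gamma=2\coth2\theta,\qquad b(\theta,r)=2-\gamma r,\qquad\ell=c_2-c_1 .$$

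**Theorem 4.2 (Flux Balance).** *For every data law and every flat $\pi$,*

$$\mathcal A^*F=(\gamma-V_\theta)F-2\pi(0)P_0-(\gamma-2)\pi(1)P_1,\tag{3}$$

*where $V_\theta(y)=\mathbb E[b(\theta,R)\pi'(R)/\pi(R)\mid Y=y]$. If $\pi$ is uniform and the start is late, the sampler $Y_\theta$ satisfies*

$$\Pr(\theta_0\le\theta,\ Y_\theta=y)\le(S/\ell)\,F(y)\qquad\text{for all }\theta,y.$$

This result takes the place of a Lipschitz assumption. Graphs that are rare in training are also rare in sampling, however irregular the denoiser is on them. The proof is in Appendix A.

### 4.2 Unconditional Sampling Bound

Let $\omega(p)=p\sqrt{\log(e/p)}$, an increasing concave function on $[0,1]$.

**Theorem 4.3 (Unconditional Sampling Bound).** *Let $\pi$ be uniform, the start late, and $\mu$ arbitrary. Suppose that $\varepsilon,\eta\in(0,1]$ and that some $\hat r:\Omega\to[0,1]$ satisfies*

$$\int_0^1P_r\big(|\hat r-r|>\varepsilon(1-r+\delta)\big)\,dr\le\eta.\tag{4}$$

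*Run (1) with any timestep-free network whose population training loss exceeds that of $D$ by at most $\varepsilon_{\rm tr}$. Its output law $\hat Q_\delta$ satisfies*

$$\mathrm{TV}(\hat Q_\delta,\mu_\delta)\le C\left[\varepsilon^{1/9}\log\frac1\delta+\Big(\frac{\sqrt M\,\omega(\eta)}{\varepsilon\delta^2}\Big)^{1/2}+\Big(\frac{\varepsilon_{\rm tr}}{\delta}\Big)^{1/2}\right],$$

*where $C$ depends only on $c_1,c_2$.*

The estimation accuracy $\varepsilon$ is not multiplied by any power of the dimension in the first term. This allows arbitrarily slow estimation rates, provided large errors are rare. The proof, in Appendices B and C, never compares $D$ with the conditioned denoiser.

The rates (1) are bounded after a late start, and the network output changes only when an edge flips. The chain can therefore be simulated exactly with $O(M\log(1/\delta))$ expected network evaluations.

### 4.3 Class Capture

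For constants $m_\pm\in(0,\frac12]$ and positive weights $w_++w_-=1$, let

$$\nu^{(n)}=w_+\,\mathbb G\big(n,\tfrac{1+m_+}2\big)+w_-\,\mathbb G\big(n,\tfrac{1-m_-}2\big).\tag{5}$$

Put $U(y)=M^{-1}\sum_ey_e$. The estimator $\min\{1,\max(U/m_+,-U/m_-)\}$ has mean squared error $O(1/M)$ at every level, so (5) is inferable. Under (5), $\Pr(U>0)\to w_+$.

**Theorem 4.4 (Class Capture).** *Let $\pi(r)=r^{a-1}\kappa(r)$, with $\kappa$ continuous and positive on $[0,1)$. Let $\varepsilon\in(0,\frac12)$, and allow any stopping levels $\delta\in[1/M,1/(4c_2)]$.*

1. *If $a\ne1$, there is a mixture (5) with $w_+=\varepsilon$ such that, for either start, $\liminf_nQ_\delta(U>0)\ge1-\varepsilon$.*
2. *If $a=1$, there is a mixture (5) such that, for the standard start, $\limsup_nQ_\delta(U\le0)\le\varepsilon w_-$.*

*The parameters of these mixtures do not depend on $n$ or $\delta$.*

The conditioned sampler with the standard start is asymptotically exact on these laws (Appendix A). The failure is therefore caused by removing the timestep. The proof is in Appendix D.

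**Remark.** Informally, a class of strength $m$ separates from noise at $r\approx1/(m\sqrt M)$. An estimate with error $M^{-1/2}$ is of little use at that scale. The training flux into the class is proportional to $w\,\pi(r)\propto w\,m^{1-a}$, which respects the weights only when $a=1$. With the standard start, the edge count is also re-randomized many times before the sampler commits, and each attempt favors the majority class. A late start forces an immediate choice.

## 5 Consequences for Graph Families

### 5.1 Dense Exchangeable Graphs

For a graphon $W$, put $W_r=\frac12+r(W-\frac12)$. Noising $\mathbb G(n,W)$ to level $r$ gives $\mathbb G(n,W_r)$. Let $d_\square$ be the cut distance, and identify graphons at distance zero.

**Corollary 5.1.** *Let $\mathcal K$ be a closed set of graphons such that $W_r\notin\mathcal K$ whenever $W\in\mathcal K$ and $r<1$. Every mixture of the laws $\mathbb G(n,W)$, $W\in\mathcal K$, is inferable. Hence flat training and a late start give $\mathrm{TV}(Q_\delta,\mu^{(n)}_\delta)\to0$.*

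*Proof.* The space of graphons is compact [17], and $(r,W)\mapsto W_r$ is continuous. If $W_r=W'_{r'}$ with $r<r'$, then $W'=W_{r/r'}$, which is excluded for $W,W'\in\mathcal K$. So for each $\varepsilon>0$ there is $\alpha>0$ such that $|r-r'|\ge\varepsilon$ implies $d_\square(W_r,W'_{r'})\ge\alpha$.

Choose $(\hat r,\hat W)\in[0,1]\times\mathcal K$ to minimize $d_\square(Y,\hat W_{\hat r})$. An error of at least $\varepsilon$ requires $d_\square(Y,W_r)\ge\alpha/2$. By [17, Lemma 10.16], $d_\square(Y,W_r)\le22/\sqrt{\log n}$ except with probability $\exp(-n/(2\log n))$. This gives (2). ∎

This covers every single graphon other than the constant $\frac12$, including block models whose edge count carries no information about the noise. It also covers all mixtures of graphons with a common density other than $\frac12$.

### 5.2 Sparse and Scale-Free Graphs

A constant residual flip rate would overwhelm a sparse graph. Theorem 4.3 permits a much smaller one.

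**Corollary 5.2.** *Suppose that every graph in the support of $\mu^{(n)}$ has between $N-s$ and $N+s$ edges, where $N\le M/4$ and $(1+s)\log^{22}n=o(M)$. Use uniform $\pi$, a late start, and $\delta=(1+s)\log^{22}n/M$. The output can be coupled with $X\sim\mu^{(n)}$ so that, with probability $1-o(1)$, they differ in at most $2c_2(1+s)\log^{22}n$ edges.*

*Proof.* Let $\beta=(1-r)/2$, and let $|Y|$ count edges. Given $X$, the estimator $\hat\beta=(|Y|-N)/(M-2N)$ has bias at most $2s/M$. Take $\varepsilon=\log^{-10}n$ and let $\hat r$ be $1-2\hat\beta$, clipped to $[0,1]$.

For large $n$ the bias is at most $\varepsilon\delta/4$. The event in (4) then requires $|Y|$ to deviate from its conditional mean by $\varepsilon M(\beta+\delta)/8$. Bernstein's inequality gives $\eta\le2e^{-c\varepsilon^2M\delta}\le2e^{-c\log^2n}$. Theorem 4.3 gives total variation error $O(\log^{-1/9}n)$. Finally, $\mu_\delta$ makes at most $2c_2\delta M$ flips with probability $1-o(1)$. ∎

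With $s=0$, this applies to arbitrary distributions on trees, on triangulations, or on sparse graphs with a prescribed degree sequence. Heavy-tailed degrees cause no loss.

## 6 Conclusion

An estimable noise level is not enough to justify removing the timestep from a standard GDM, because class proportions are decided where the noise level is hardest to read. It becomes enough once the training density is flat and the start is late and random. Both changes leave the network, the per-example loss and the reverse update intact.

## Appendix A. Detailed Proof of Flux Balance

Let $y^e$ be $y$ with coordinate $e$ flipped. Write $\partial_ef(y)=f(y^e)-f(y)$, $\nabla f=(\partial_ef)_e$ and $\Delta=\sum_e\partial_e$. Then $\mathcal Af=\sum_e\lambda_e\partial_ef$. Unlabelled sums run over $y\in\Omega$.

In Appendices A–C, $\pi$ is flat and the start is late. Time ranges over $[\theta_-,\theta_1]$, where $\cosh2\theta_-=c_1$. On this range, $\gamma$, $|b|$, $1/S$ and the rates are bounded, and $S\delta\le\frac12$. For uniform $\pi$, constants $C$ depend only on $c_1,c_2$. For other flat $\pi$ they may also depend on $\pi$ and $\delta$. They never depend on $M$ or $\mu$.

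**Step 1: The identity.** Let $\lambda_e^x=\coth2\theta-x_ey_e$, with generator $\mathcal A^x$. Since (1) is affine in $D$,

$$F\lambda_e=\int\pi(r)\sum_x\mu(x)\,k_r^x\lambda_e^x\,dr.\tag{6}$$

Under $\mathcal A^x$ the coordinates evolve independently. The sign $u=x_ey_e$ flips at rate $\coth2\theta-u$, so its mean $r$ has derivative $b(\theta,r)$. Thus $(\mathcal A^x)^*k_r^x=b\,\partial_rk_r^x$, and (6) gives

$$\mathcal A^*F=\int_0^1\pi b\,\partial_rP_r\,dr.$$

Integration by parts yields (3).

The same computation applies to the conditioned denoiser at any $\theta>0$. Since $b(\theta,\tanh\theta)=1-\tanh^2\theta$, the laws $P_{\tanh\theta}$ solve its forward equation. By convexity,

$$\sum P_0^2/P_r\le(1-r^2)^{-M}.\tag{7}$$

Hence the standard start costs the conditioned sampler only $o(1)$ in total variation.

**Step 2: Domination.** Let $q_\theta(y)=\Pr(\theta_0\le\theta,Y_\theta=y)$. The density of $\theta_0$ is $\sigma=(2S/\ell)\mathbf 1\{c_1\le\cosh2\theta\le c_2\}$, so

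$$q'=\mathcal A^*q+\sigma P_0,\qquad q_{\theta_-}=0.$$

Put $L=\sup|b\pi'/\pi|$ and

$$G_\theta=\frac{e^{L\theta}S}{\ell\pi(0)}F=S\int_0^1\Lambda_\theta(r)P_r\,dr,\qquad\Lambda_\theta(r)=\frac{e^{L\theta}\pi(r)}{\ell\pi(0)}\in[C^{-1},C].$$

Since $S'=\gamma S$ and $\gamma\ge2$, identity (3) gives $G'-\mathcal A^*G\ge\sigma P_0$. A linear differential equation with nonnegative off-diagonal coefficients preserves positivity, so $q\le G$. For uniform $\pi$ we have $L=0$, and Theorem 4.2 follows. ∎

The next two consequences are needed in Appendix B. Put $v=q/G\in[0,1]$ and

$$\Xi(r)=\Xi_\theta(r)=\cosh2\theta-rS=e^{-2\theta}+S(1-r).$$

Then $\partial_\theta\Xi=Sb=\gamma\Xi-2/S$. In particular, $\Xi$ is constant along solutions of $r'=b$.

**Step 3: Splitting the generator.** For $0<r<1$, let $B=S(1-r^2)/(2r)$ and $A=\Xi-B$. Then $A-B=-Sb/(2r)$ and $0\le B\le\Xi/r$. For $u=\pm1$,

$$(1+ru)(\cosh2\theta-Su)=A(1+ru)+B(1-ru).$$

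Consequently,

$$S\sum_x\mu(x)k_r^x(y)\lambda_e^x(y)=AP_r(y)+BP_r(y^e).\tag{8}$$

Insert (8) into (6), and substitute $y\leftrightarrow y^e$ in the second term. For every $f$ we obtain

$$\sum q\,\mathcal Af=\int_0^1\Lambda J_r\,dr,\qquad J_r=\mathbb E_r\Big[-\frac{Sb}{2r}\,v\,\Delta f-B\,\nabla v\cdot\nabla f\Big].\tag{9}$$

The left side of (8) lies between $0$ and $CSP_r(y)$, so we also have

$$|J_r|\le CS\,\mathbb E_r\sum_e|\partial_ef|.\tag{10}$$

**Step 4: An energy bound.** Using the equations for $q$ and $G$,

$$\frac d{d\theta}\sum\frac{q^2}G\le\sum G\,\big(2v\mathcal Av-\mathcal A(v^2)\big)+\sigma\,\mathbb E_0[2v-v^2]\le-\sum G\sum_e\lambda_e(\partial_ev)^2+\sigma .$$

The function $(\partial_ev)^2$ is invariant under $y\mapsto y^e$. By (8), the last sum therefore equals $\int\Lambda\,\Xi\,\mathbb E_r|\nabla v|^2dr$. Since $\int\sigma=1$,

$$\int_{\theta_-}^{\theta_1}\!\int_0^1\Xi\,\mathbb E_r|\nabla v|^2\,dr\,d\theta\le C.\tag{11}$$

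## Appendix B. The Sampler Follows a Predictable Noise Level

Assume (4), and set

$$h=\varepsilon^{1/9},\qquad\mathfrak e=\frac{\sqrt M\,\omega(\eta)}{\varepsilon\delta^2}.$$

Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $[c_1,c_2]$ and equals $1$ outside $(c_1-h,c_2+h)$, with $|\psi'|\le C/h$ and $|\psi''|\le C/h^2$. Define

$$g_\theta(y)=\psi\big(\Xi_\theta(\hat r(y)\vee h^2)\big).$$

**Lemma B.1.** *For all $\theta\in[\theta_-,\theta_1]$, we have $\sum q_\theta g_\theta\le C(\theta_1h+\sqrt{\mathfrak e})$.*

*Proof.* We may assume that $\mathfrak e\le1$ and that $h$ is below a small constant.

**Step 1: Smoothing the estimator.** Let $T_s=e^{s\Delta}$ be the edge-flip semigroup, and put $r_s=re^{-2s}$. Then $\mathbb E_rT_s=\mathbb E_{r_s}$. With $t=h^5/S$, define

$$f=\int_1^2T_{ut}\,g\,du.$$

Since $\partial_\theta t=-\gamma t$,

$$\Delta f=\frac{T_{2t}g-T_tg}t,\qquad\partial_\theta f=\int_1^2T_{ut}\,\partial_\theta g\,du-\gamma\,(2T_{2t}g-T_tg-f).\tag{12}$$

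Here $\partial_\theta g=\psi_1(\Xi(\hat r\vee h^2))$, where $\psi_1(z)=\psi'(z)(\gamma z-2/S)$. This function satisfies $|\psi_1|\le C/h$ and $|\psi_1'|\le C/h^2$.

Call $\hat r$ *accurate at level $r$* if $|\hat r-r|\le\varepsilon(1-r+\delta)$, and let $\eta(r)$ be the $P_r$-probability that it is not. Put

$$\bar\eta(r)=\eta(r)+\eta(r_t)+\eta(r_{2t})+\int_1^2\eta(r_{ut})\,du,$$

$$\xi(r)=\Xi(r\vee h^2),\qquad\chi(r)=\mathbf 1\{\Xi(r)\le4c_2+8\}.$$

The definitions give

$$\int\bar\eta\,dr\le C\eta,\qquad S\!\int\chi\,dr\le C,\qquad|Sb|\chi\le C,\qquad S\chi(r)\le C\ \text{ for }r\le2h^2.\tag{13}$$

They also give $\Xi/2\le\xi\le\Xi$, and $0\le\xi(r_s)-\xi(r)\le4rh^5$ for $0\le s\le2t$.

An estimate that is accurate at level $r_s$ satisfies

$$|\Xi(\hat r\vee h^2)-\xi(r_s)|\le\varepsilon(\Xi(r_s)+1).$$

If $\chi(r)=1$, this is at most $C\varepsilon$. If $\chi(r)=0$, both terms on the left exceed $c_2+1$. Hence, for $\varphi\in\{\psi,\psi_1\}$, $p\in\{1,2\}$ and $0\le s\le2t$,

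$$\mathbb E_{r_s}\big|\varphi(\Xi(\hat r\vee h^2))-\varphi(\xi(r_s))\big|^p\le C(\varepsilon\|\varphi'\|_\infty)^p\chi(r)+C\|\varphi\|_\infty^p\,\eta(r_s).\tag{14}$$

Let $\Psi_r=[\psi(\xi(r_{2t}))-\psi(\xi(r_t))]/t$. Combining (12) and (14) with $\varepsilon=h^9$ gives

$$\begin{aligned}\mathbb E_r|f-g|&\le C(h^4\chi+\bar\eta),\\ \mathbb E_r|\partial_\theta f-\psi_1(\xi(r))|&\le C(h^3\chi+h^{-1}\bar\eta),\\ \mathbb E_r|\Delta f-\Psi_r|&\le CS(h^3\chi+h^{-5}\bar\eta).\end{aligned}\tag{15}$$

We now bound the time integral of

$$\frac d{d\theta}\sum qf=\sigma\,\mathbb E_0f+\int_0^1\Lambda\,\big(S\,\mathbb E_r[v\,\partial_\theta f]+J_r\big)\,dr.\tag{16}$$

We use (9) for $r\ge h^2/4$ and (10) for $r<h^2/4$. Note that $\int S^2d\theta\le C\delta^{-2}$.

**Step 2: The transport terms cancel.** For $r\ge2h^2$ we have $r_{2t}\ge h^2$. The mean value theorem then gives

$$\Psi_r=2rS\big[\psi'(\Xi(r))+O(h^3\chi)\big].$$

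Since $Sb\,\psi'(\Xi)=\psi_1(\Xi)$, (13) and (15) imply

$$\mathbb E_r\Big|\partial_\theta f-\frac b{2r}\Delta f\Big|\le Ch\chi+CSh^{-7}\bar\eta .$$

For $h^2/4\le r<2h^2$, use $|\Psi_r|\le CrS\chi/h$. The same quantity is then at most $C\chi/h+CSh^{-7}\bar\eta$. For $r<h^2/4$, this last bound holds for $\mathbb E_r|\partial_\theta f|$ alone.

Multiply by $S$ and integrate in $r$ and $\theta$. By (13), these terms contribute at most $C\theta_1h+C\delta^{-2}h^{-7}\eta\le C(\theta_1h+\mathfrak e)$.

**Step 3: The gradient term.** Given $y$, let $Y'$ be drawn from the kernel $T_s$, and put $\zeta_e=Y'_e-e^{-2s}y_e$. These variables are independent and centered, with variance $1-e^{-4s}$. By multilinearity, for every constant $c$,

$$\partial_eT_sg(y)=-\frac{y_e}{\sinh2s}\,\mathbb E\big[(g(Y')-c)\,\zeta_e\big].\tag{17}$$

Bessel's inequality gives $|\nabla T_sg|^2\le s^{-1}T_s[(g-c)^2]$. Take $c=\psi(\xi(r_s))$ and apply (14) with $p=2$:

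$$\mathbb E_r|\nabla f|^2\le CS\,(h^{11}\chi+h^{-5}\bar\eta).$$

On $r\ge h^2/4$ we have $B\le4\Xi/h^2$, and everywhere $\Xi\le CS$. Cauchy–Schwarz, (11) and (13) now give

$$\int\!\!\int_{h^2/4}^1B\,\mathbb E_r|\nabla v\cdot\nabla f|\,dr\,d\theta\le\frac C{h^2}\big(\theta_1h^{11}+\delta^{-2}h^{-5}\eta\big)^{1/2}\le C(\theta_1h+\sqrt{\mathfrak e}).$$

**Step 4: Levels near pure noise.** Let $r<h^2/4$. An estimate accurate at level $r_s$ is below $h^2$, and then $g$ equals the constant $c=\psi(\Xi(h^2))$.

By (17), $\sum_e|\partial_eT_sg(y)|$ is at most $(2s)^{-1}\mathbb E[|g(Y')-c|\,|Z|]$, where $Z=\sum_e\pm\zeta_e$ has signs depending only on $y$. Hoeffding's inequality gives $\Pr(|Z|>x)\le2e^{-x^2/(2M)}$, also when $y\sim P_r$. The integral of $|Z|$ over an event of probability $p$ is therefore at most

$$\int_0^\infty\min\big(p,2e^{-x^2/(2M)}\big)\,dx\le C\sqrt M\,\omega(p).$$

Thus $\mathbb E_r\sum_e|\partial_eT_sg|\le C\sqrt M\,\omega(\eta(r_s))/s$. By (10) and Jensen's inequality,

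$$\int\!\!\int_0^{h^2/4}|J_r|\,dr\,d\theta\le C\delta^{-2}h^{-5}\sqrt M\,\omega(\eta)\le C\mathfrak e.$$

**Step 5: The source term.** Since $P_0$ is invariant under $T_s$, we have $\mathbb E_0f=\mathbb E_0g$. When $\sigma>0$, $\Xi(0)$ lies in $[c_1,c_2]$ and $S\le C$. Hence $\mathbb E_0g\le Ch+P_0(\hat r>h^2)$.

For $r\le\frac14\min(M^{-1/2},h^2)$, Cauchy–Schwarz and (7) give $P_0(\hat r>h^2)^2\le C\eta(r)$. Averaging over these $r$ gives $P_0(\hat r>h^2)\le C\sqrt{\mathfrak e}$.

Integrating (16) now proves the claimed bound for $\sum qf$. Finally, $q\le G$ and (15) give $\sum q|f-g|\le C(h^4+\eta/\delta)$. ∎

## Appendix C. Detailed Proofs of the Sampling Guarantees

### Proof of Theorem 4.3

**Step 1: The optimal denoiser.** Work at $\theta=\theta_1$, so that $q=Q_\delta$. Let $I=\{r:\Xi(r)\in[c_1,c_2]\}$. This is a subinterval of $[0,1]$ of length $\ell/S$, and

$$\mu_\delta=\frac S\ell\int_IP_r\,dr,\qquad q\le\frac S\ell\int_0^1P_r\,dr.\tag{18}$$

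With $E=\{g<1\}$,

$$\mathrm{TV}(q,\mu_\delta)=\sum(q-\mu_\delta)_+\le q(E^c)+\frac S\ell\int_{[0,1]\setminus I}P_r(E)\,dr.\tag{19}$$

Lemma B.1 bounds the first term.

For the second, suppose that $y\in E$ and that $\hat r(y)$ is accurate at level $r$. Then $\chi(r)=1$ and $\xi(r)$ is within $Ch$ of $[c_1,c_2]$. By (13), $|\xi(r)-\Xi(r)|\le Ch^2$. The levels $r\notin I$ for which this can happen therefore have measure at most $Ch/S$. The second term is at most $C(h+\eta/\delta)$. This proves the theorem when $\varepsilon_{\rm tr}=0$.

**Step 2: A learned denoiser.** Let $p_e(y)$ and $\hat p_e(y)$ be the optimal and learned probabilities that $X_e\ne y_e$. The excess training loss is $\sum F\sum_e\mathrm{kl}(p_e,\hat p_e)$, where $\mathrm{kl}$ is binary relative entropy. Moreover,

$$\lambda_e=p_e(\coth2\theta+1)+(1-p_e)(\coth2\theta-1),$$

and the learned rate $\hat\lambda_e$ has the same form.

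The function $j(u,u')=u\log(u/u')-u+u'$ is nonnegative, convex and homogeneous of degree one. It follows that $j(\lambda_e,\hat\lambda_e)\le C\,\mathrm{kl}(p_e,\hat p_e)$. By Theorem 4.2, the relative entropy between the two path laws is

$$\int\sum q_\theta\sum_ej(\lambda_e,\hat\lambda_e)\,d\theta\le C\varepsilon_{\rm tr}\int S\,d\theta\le C\varepsilon_{\rm tr}/\delta.$$

Pinsker's inequality finishes the proof. ∎

### Proof of Sufficiency in Theorem 4.1

Let $\pi$ be flat and $\delta$ fixed. For each fixed $\varepsilon$, (2) gives (4) with $\mathfrak e\to0$. For $\theta\ge\theta_0$, define

$$\tau_\theta=(\cosh2\theta-\cosh2\theta_0)/S.$$

This solves $\tau'=b(\theta,\tau)$ with $\tau_{\theta_0}=0$, and $\Xi_\theta(\tau_\theta)=\cosh2\theta_0$.

Split $[c_1,c_2]$ into $k$ equal windows. Conditional on its window, $\theta_0$ is again a late start, so Lemma B.1 applies. Letting $n\to\infty$, then $h\to0$, then $k\to\infty$ gives, for every $\theta$,

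$$\mathbb E\big[|\hat r(Y_\theta)-\tau_\theta|;\ \theta_0\le\theta\big]\to0.\tag{20}$$

By (2), $V_\theta-(b\pi'/\pi)(\theta,\hat r)$ tends to zero in $L^1(F)$. It also does so in $L^1(q_\theta)$, since $q_\theta\le CF$. Consider the bounded weight

$$\Gamma_\theta=\exp\int_{\theta_0}^\theta V_u(Y_u)\,du.$$

We have $\frac d{du}\log\pi(\tau_u)=(b\pi'/\pi)(u,\tau_u)$. Together with (20) and bounded convergence, this implies

$$\mathbb E\big|\Gamma_{\theta_1}-\pi(\hat r(Y_{\theta_1}))/\pi(0)\big|\to0.\tag{21}$$

The weighted law $\tilde q_\theta(y)=\mathbb E[\Gamma_\theta;\theta_0\le\theta,Y_\theta=y]$ solves $\tilde q'=\mathcal A^*\tilde q+V\tilde q+\sigma P_0$. By (3), $SF/(\ell\pi(0))$ solves the same equation with a larger source, so it dominates $\tilde q$.

By (21), $q_{\theta_1}\le SF/(\ell\pi(\hat r))$ up to an error of total mass $o(1)$. Also,

$$\sum\Big|\frac F{\pi(\hat r)}-\int P_r\,dr\Big|\le\int\mathbb E_r\Big|\frac{\pi(r)}{\pi(\hat r)}-1\Big|\,dr\to0.$$

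Thus (18) holds up to mass $o(1)$. The argument following (19) gives $\limsup_n\mathrm{TV}(Q_\delta,\mu_\delta^{(n)})\le Ch$ for every $h>0$. This proves convergence in total variation. Soundness follows from $d_{\rm edit}(\mu_\delta,\mu)\le c_2\delta$. ∎

## Appendix D. Detailed Proof of Class Capture

For the law (5), the average $\bar D=M^{-1}\sum_eD_e$ depends only on $z=\sqrt M\,U$. Define

$$H(z)=\int_0^\infty u^{a-1}e^{zu-u^2/2}\,du,\qquad D_\infty(z)=\frac{w_+m_+^{1-a}H(z)-w_-m_-^{1-a}H(-z)}{w_+m_+^{-a}H(z)+w_-m_-^{-a}H(-z)}.$$

The function $D_\infty$ is increasing, because $H(z)/H(-z)$ is.

**Lemma D.1.** *We always have $\bar D\ge-m_--|U|$. For each fixed $K$,*

$$\liminf_{n\to\infty}\ \inf_{z\ge-K}\bar D\ \ge\ \min\{D_\infty(-K),\,m_+/8\}.$$

*Proof.* Condition on the level $r$ and on the class, whose signed mean is $m\in\{m_+,-m_-\}$. The posterior mean of $U(X)$ is

$$\frac{m(1-r^2)+Ur(1-m^2)}{1-r^2m^2}.\tag{22}$$

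This proves the first claim.

The likelihood relative to $P_0$ is

$$\exp\Big(\sqrt M\,z\operatorname{artanh}(rm)+\tfrac M2\log(1-r^2m^2)\Big).\tag{23}$$

For bounded $z$, the levels $r>\frac12$ contribute an exponentially small amount. On the remaining levels, substitute $u=r|m|\sqrt M$. Then (23) is at most $e^{2|z|u-u^2/2}$ and converges to $e^{\pm zu-u^2/2}$. By dominated convergence, the class probabilities become proportional to $w_\pm m_\pm^{-a}H(\pm z)$, and $\bar D\to D_\infty$ uniformly on compact sets.

It remains to treat large $z$. Consider the positive class.

- If $U\ge m_+/4$, then (22) is at least $3m_+/16$ for every $r$.
- If $0\le U\le m_+/4$, then (23) decreases on $r\ge\frac14$ and drops by a factor exponential in $M$ between $r=\frac13$ and $r=\frac12$. So $r\le\frac12$ with posterior probability $1-o(1)$, and on that event (22) is at least $3m_+/4$.

By (23), the posterior probability of the positive class increases with $z$. At a sufficiently large fixed $z=K'$, its limit is as close to one as we wish. Thus $\bar D\ge m_+/8$ on $z\ge K'$ for large $n$. ∎

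In each case below we choose $K\ge2$ with $D_\infty(-K)>0$, and set $d=\frac12\min\{D_\infty(-K),m_+/8\}$. For large $n$, we then have $\bar D\ge d$ on $\{z\ge-K\}$.

**Step 1: The edge-count process.** Condition on $\theta_0$, and use the time $t=\cosh2\theta-1$. The process starts at $t_0\le c_2-1$ and ends between $c_2$ and $M$. Also $S=\sqrt{t(t+2)}\ge\sqrt t$.

By (1), $U$ has drift $-\gamma U+2\bar D$ in $\theta$. Hence $Z_t=Sz$ satisfies

$$Z_t=N_t+\sqrt M\int_{t_0}^t\bar D\,dt',\tag{24}$$

where $N$ is a martingale. Its jumps have size $2S/\sqrt M$, and $d\langle N\rangle_t\le4(1+t)\,dt$. Its initial value satisfies $\mathbb Ee^{\alpha N_{t_0}}\le e^{C\alpha^2t_0}$.

For $t_*\le c_2$ and deterministic $|\alpha(t)|\le\sqrt{M/t_*}$, the jumps of $\int\alpha\,dN$ up to time $t_*$ are bounded by a constant. Therefore

$$\exp\Big(\int\alpha\,dN-C\int\alpha^2dt\Big)\quad\text{is a supermartingale on }[t_0,t_*].\tag{25}$$

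In particular, for $0\le x\le2\sqrt{c_2M}$,

$$\Pr\Big(\inf_{t_0\le t\le t_*}N_t\le-x\sqrt{t_*}\Big)\le e^{-cx^2}.\tag{26}$$

These constants depend only on $c_2$.

It suffices to control the event

$$\mathcal E=\{Z_{c_2}\ge\sqrt M\,d/4\}.$$

Indeed, Doob's inequality on the $O(\log M)$ remaining dyadic intervals gives $\sup_{t\ge c_2}|N_t-N_{c_2}|/(t\sqrt M)\to0$ in probability. On $\mathcal E$, as long as $z\ge-K$, (24) gives $Z_t\ge cd\sqrt M\,t-|N_t-N_{c_2}|$. So, outside an event of probability $o(1)$, $\mathcal E$ implies that the output has $U>0$.

**Step 2: The case $a\ne1$.** Let $w_+=\varepsilon$ and let $m$ be small. Take $(m_+,m_-)=(\frac12,m)$ if $a<1$, and $(m_+,m_-)=(m,\frac12)$ if $a>1$. In both cases,

$$(m_-/m_+)^{1-a}=(2m)^{|1-a|},\qquad m_+^{1-a}\ge\tfrac12.$$

Choose $K^2=\frac12|1-a|\log(1/m)$. For large $K$ we have $H(K)/H(-K)\le e^{K^2}$. So for small $m$, the negative term in the numerator of $D_\infty(-K)$ is at most half the positive term, and

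$$D_\infty(-K)\ge\tfrac\varepsilon4\,m^ae^{-K^2}.$$

In particular, $\log(1/d)=O(\log(1/m))$.

Put $s=\max(t_0,1/M)$. The drift in (24) before time $s$ contributes at most $\sqrt s$ in absolute value. Suppose that

$$N_t\ge-(K-1)\sqrt t-\tfrac12\sqrt M\,d\,(t-s)\qquad\text{for all }t\in[s,c_2].\tag{27}$$

From time $s$ up to and including the first time at which $z<-K$, (24) gives

$$Z_t\ge-K\sqrt t+\tfrac12\sqrt M\,d\,(t-s)\ge-KS.$$

So no such time exists in $[s,c_2]$, and $\mathcal E$ holds for large $n$.

Apply (26) on the intervals $[2^js,2^{j+1}s]$, truncated at $c_2$. Since $Ms\ge1$, the probability that (27) fails is at most

$$\sum_{j\ge0}\exp\Big(-c\big[K-1+\tfrac d2(2^{j/2}-2^{-j/2})\big]^2\Big)\le Ce^{-c(K-1)^2}\log(2/d).$$

This tends to zero as $m\to0$, uniformly in the start. Fixing $m$ small enough proves part 1.

**Step 3: The case $a=1$ with the standard start.** Now $t_0=o(1/M)$. For small $w$, take $w_-=w$, $m_-=w/2$ and $m_+=\frac12$.

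Let $\Phi$ be the standard normal distribution function. Since $H(z)$ is proportional to $e^{z^2/2}\Phi(z)$,

$$D_\infty(z)=\frac{\Phi(z)-w}{2(1-w)\Phi(z)+2\Phi(-z)}.$$

Choose $K$ with $\Phi(-K)=\sqrt w$. Then $K^2\sim\log(1/w)$, and $d\ge\sqrt w/8$ for small $w$. Consider the times

$$s_j=\frac{4^{-j}}{Mw^2},\qquad1\le j\le J,$$

where the constant $J$ is fixed below. They all lie in $(t_0,c_2)$ for large $n$.

*The process visits $\{z\ge-K+1\}$.* By (24), $\mathbb E|U|=O(M^{-1/2})$ uniformly on $[t_0,s_1]$. Hence $\sqrt M\int_{t_0}^{s_1}|U|\,dt=o(\sqrt{s_J})$ in probability. Also $\sqrt M\,m_-s_j\le\sqrt{s_j}/4$. By Lemma D.1, with probability $1-o(1)$ we have $Z_{s_j}\ge N_{s_j}-\sqrt{s_j}$ for all $j$.

On this event, if $z<-K+1$ at every time $s_j$, then

$$\sum_jN_{s_j}/\sqrt{s_j}\le-J(K-2).\tag{28}$$

The left side equals $\alpha(t_0)N_{t_0}+\int\alpha\,dN$, where

$$\alpha(t)=\sum_{j:s_j\ge t}s_j^{-1/2}\le2(t\vee s_J)^{-1/2}.$$

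We have $\int_0^{s_1}\alpha^2dt\le CJ$. Applying (25) to a constant multiple of $\alpha$ bounds the probability of (28) by $e^{-cJ(K-2)^2}$ for large $n$. Fix $J$ so that this is at most $w^2$ for all small $w$.

*One visit is enough.* Suppose that $z\ge-K+1$ at time $s_j$. Apply (25) from time $s_j$ with $\alpha=-c\sqrt M\,d$. Except with probability at most $\exp(-c2^{-J}/\sqrt w)$,

$$N_t-N_{s_j}\ge-\sqrt{s_j}-\tfrac12\sqrt M\,d\,(t-s_j)\qquad\text{for all }t\in[s_j,c_2].$$

As in Step 2, this keeps $z\ge-K$ and implies $\mathcal E$ for large $n$.

Combining the two bounds,

$$\limsup_nQ_\delta(U\le0)\le w^2+J\exp(-c2^{-J}/\sqrt w).$$

This is at most $\varepsilon w$ for small $w$, which proves part 2. ∎

### Proof of Necessity in Theorem 4.1

Under (5), the event $U\le-m_-/2$ has limiting probability $w_-$. A graph with $U\le-m_-/2$ and a graph with $U>0$ differ in at least a fraction $m_-/4$ of their coordinates.

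Theorem 4.4 therefore bounds $\liminf_nd_{\rm edit}(Q_\delta,\nu^{(n)})$ below by $(1-2\varepsilon)m_-/4$ in part 1, and by $(1-\varepsilon)w_-m_-/4$ in part 2. Neither bound depends on $\delta$, so these designs are not sound. ∎

## Appendix E. Limitations

- **Noise model.** The proofs use symmetric edge flips. They do not cover the marginal-preserving noise that DiGress uses by default, or the coupled feature noise of [1].
- **Time.** Training levels and sampling times are continuous. We do not analyze samplers with few steps, or flat training with a deterministic late start.
- **Target.** Total variation is measured against $\mu_\delta$, which retains a small random amount of noise. Closeness to $\mu$ itself is in edit distance.
- **Rates.** The exponents $1/9$ and $22$ are not optimized. The excess loss $\varepsilon_{\rm tr}$ is summed over all potential edges, and we do not prove that a given architecture makes it small. We report no experiments.
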